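# Which penalties are depth penalties? A threshold at three responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A depth penalty in multitask regression measures the outlyingness of each coefficient row relative to a reference distribution. We ask which penalties can be obtained by varying that distribution, or equivalently, which convex sets can be prescribed as depth contours. With $q$ responses, every centrally symmetric convex body is a Tukey depth region if and only if $q\le 3$. The same threshold decides whether every norm is generated by projection depth. For $q\ge4$, the unit ball of a typical norm is not a depth region of any probability distribution, at any level. On the other hand, in every dimension, any compact analytic family of nested, positively curved contours is realized exactly, and so is every polyhedral norm. It follows that the limits of halfspace depth penalties are precisely the quasi-convex penalties.

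## 1 Introduction

In multitask regression, an $n\times q$ response matrix is modelled as $Y=XB+E$. A row-sparse estimate of $B\in\mathbb R^{p\times q}$ is obtained from
$$\min_B\ \operatorname{Tr}\{(Y-XB)^T(Y-XB)\}+\lambda\sum_{j=1}^pP(b_j),$$
where $b_j$ is the $j$-th row of $B$. The penalty $P$ is usually built from a norm, such as $\ell_2$ (Obozinski et al., 2011) or $\ell_\infty$ (Negahban and Wainwright, 2011), possibly composed with a concave profile such as SCAD (Fan and Li, 2001).

Majumdar and Chatterjee (2016) proposed taking $P(b)=g(D(b,F))$, where $D$ is a depth function, $F$ is a reference distribution and $g$ is decreasing. They regard the freedom to choose $F$ as the main strength of the proposal. Their analysis assumes that $F$ is spherical, which gives back a function of the $\ell_2$ norm. This leaves open what the choice of $F$ can produce once the depth function is fixed. Since $g$ only relabels contours, this is an inverse problem: given the contours, find a distribution.

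Most work on depth contours starts from the distribution. Nagy et al. (2019) survey this work and its connection with floating bodies. Elliptical laws give ellipsoids, and finitely supported laws give polytopes. Stable laws, and more generally the multidimensional versions of Eaton (1981), give dilates of certain norm balls (Massé and Theodorescu, 1994; Chen and Tyler, 2004; Nagy, 2021). Results of Zastavnyi (1992) and Koldobsky (2009) yield obstructions when all dilates of a smooth body are prescribed together. They do not restrict an individual contour. To our knowledge, no convex body has previously been shown not to be a depth region.

We prove that every norm ball is a depth region when $q\le3$, and that most are not when $q\ge4$. Neither statement assumes smoothness or moments. We then realize analytic and polyhedral penalties in every dimension, and identify the closure of the class of halfspace depth penalties. Proofs are collected in the supplementary material.

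## 2 Depth-based regularization

### 2.1 Data depth

Let $Z$ have distribution $F$ on $\mathbb R^q$. Halfspace depth (Tukey, 1975) and its regions are
$$HD(b,F)=\inf_{u\ne0}F\{x:u\cdot x\ge u\cdot b\},\qquad D_\alpha(F)=\{b:HD(b,F)\ge\alpha\}.$$
Projection depth (Zuo, 2003) is $1/(1+O(b,F))$, where
$$O(b,F)=\sup_{u\neq0}\frac{|u\cdot b-\operatorname{med}(u\cdot Z)|}{\operatorname{MAD}(u\cdot Z)}.$$
Here MAD is the median absolute deviation. A *depth penalty* is a bounded, nonnegative, strictly decreasing function of one of these depths.

### 2.2 Motivation

Throughout, $\|\cdot\|$ is a norm with unit ball $K$ and dual norm $h(u)=\max_{b\in K}u\cdot b$. The Euclidean norm is $|\cdot|$. The next lemma shows what prescribing one contour requires.

**Lemma 2.1.** *Let $\|\cdot\|$ be differentiable away from the origin. If $K=D_\alpha(F)$, then*
$$F\{u\cdot x>h(u)\}\le\alpha\le F\{u\cdot x\ge h(u)\}\qquad\text{for all }u\ne0. \tag{2.1}$$
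*If $O(\cdot,F)=\|\cdot\|$, then (2.1) holds for the symmetrization of $F$, with $\alpha=1/4$.*

Each point $x\notin K$ determines a cap $\{u:u\cdot x>1\}$ of the surface $\{h=1\}$. Condition (2.1) asks for an even covering of this surface by weighted caps, with finite total weight. Whether this is always possible depends on the dimension.

## 3 Norms generated by a reference distribution

### 3.1 At most three responses

**Theorem 3.1.** *Let $q\le3$, and let $\|\cdot\|$ be any norm on $\mathbb R^q$.*

*(1) For every $R>0$ there are a symmetric distribution $F$ and a constant $c>0$ such that*
$$HD(b,F)=\tfrac12-c\|b\|^{1/2}\qquad\text{whenever }\|b\|\le R.$$

*(2) For every $\alpha\in(0,1/2)$ there is a symmetric $F$ with $D_\alpha(F)=K$.*

*(3) There is a symmetric $F$ with $O(b,F)=\|b\|$ for all $b$.*

By (3), every bounded, nonnegative, strictly increasing function of any norm is a projection depth penalty. By (1), any nondecreasing profile that is eventually constant, such as SCAD, applied to any norm is a nonincreasing function of a halfspace depth.

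The proof starts from the Fourier formula for sections of Gardner et al. (1999). It also uses superpositions of ellipsoids, as in Goodey and Weil (1995) and Kalton et al. (2007). These tools give a positive measure with the required slab masses, but with infinite total mass. The new step is a regularity estimate, valid for every three-dimensional norm, that lets us make the mass finite without losing positivity or exactness.

*Remark.* One cannot prescribe all dilates of $K$. If they were all depth regions and the norm were differentiable, Lemma 2.1 would make the law of $u\cdot Z/h(u)$ independent of $u$. Some nonconstant continuous function of $h$ would then be positive definite. Zastavnyi (1992) showed that this is impossible when $h$ is the $\ell_r$ norm on $\mathbb R^3$ with $r>2$.

### 3.2 Four or more responses

The norms on $\mathbb R^q$ form a complete metric space under the distance $\max_{b\neq 0}|\log(\|b\|/\|b\|')|$. Duality is an isometry of this space. A set is *meagre* if it is a countable union of nowhere dense sets, and the complement of a meagre set is dense.

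**Theorem 3.2.** *Let $q\ge4$. For every norm outside a meagre set, the following hold.*

*(1) There is no probability distribution $F$ and no level $\alpha$ with $D_\alpha(F)=K$.*

*(2) There is no probability distribution $F$ with $O(\cdot,F)=\|\cdot\|$.*

The theorem covers asymmetric, atomic and singular distributions, with arbitrary tails. Together, Theorems 3.1 and 3.2 give the threshold stated in the abstract.

The proof puts many small, randomly oriented creases on the dual unit sphere. A signed measure near the creases then contradicts (2.1) for all distributions at once. We control its fluctuations by the argument of jittered sampling (Beck, 1984), in which only the cells cut by a hyperplane contribute. The sharpness of the creases supplies the extra cancellation needed at $q=4$.

## 4 Structured penalties for any number of responses

In this section $q\ge2$.

### 4.1 Analytic penalties

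Fix levels $t_0<t_1$ and write $K_t=\{P\le t\}$. We assume the following.

**(A1)** For $t\in[t_0,t_1]$, the set $K_t$ is a convex body with the origin in its interior and with boundary $\{P=t\}$.

**(A2)** Near $\{t_0\le P\le t_1\}$, the function $P$ is real analytic, its gradient does not vanish, and its level surfaces have positive principal curvatures.

**Theorem 4.1.** *Under (A1) and (A2), there are a distribution $F$ with a positive density and a continuous, strictly decreasing function $\alpha$ such that*
$$D_{\alpha(t)}(F)=K_t\quad\text{and}\quad HD(\cdot,F)=\alpha(t)\text{ on }\partial K_t,\qquad t_0\le t\le t_1.$$

The bodies need not be symmetric, and their shapes may change with $t$.

**Corollary 4.2.** *A continuous function $P\ge0$ with $P(0)=0$ is a locally uniform limit of halfspace depth penalties if and only if all its sublevel sets are convex.*

### 4.2 Polyhedral norms

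Exact zeros within a row are produced by corners of the penalty, which (A2) excludes. Polyhedral norms can nevertheless be realized, and at all levels simultaneously.

**Theorem 4.3.** *For every polyhedral norm there is a symmetric stable law $F$ such that, for all $b$,*
$$HD(b,F)=\mathbb P(W\ge\|b\|),\qquad O(b,F)=\|b\|/\operatorname{med}|W|,$$
*where $W$ is a univariate symmetric stable variable.*

The $\ell_\infty$ case is known (Chen and Tyler, 2004). The theorem also covers $\ell_1$, sorted $\ell_1$ and $\ell_1+\ell_\infty$. It shows that the meagre set of realizable norms is dense.

## 5 Conclusion

With at most three responses, varying the reference distribution generates every norm. With four or more, depth contours satisfy a restriction beyond convexity that excludes most norms, although every quasi-convex penalty can still be approximated. We have not settled whether every asymmetric convex body in $\mathbb R^3$ is a depth region, or whether analyticity in Theorem 4.1 can be replaced by smoothness.

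---

# Supplementary material

## A Proofs

Positive constants $c,C$ may change from line to line. They may depend on the fixed norm, but not on the small scale parameters.

### Proof of Lemma 2.1

Let $h(u)=1$, and choose $b$ with $\|b\|=u\cdot b=1$. By differentiability, $u$ is the only point of $\{h\le1\}$ with $u\cdot b=1$.

Suppose $K=D_\alpha(F)$. The right inequality in (2.1) holds because $b\in K$. Take points $b_j\notin K$ tending to $b$. Each lies on the boundary of a closed halfspace of mass less than $\alpha$, which must miss $K$. These halfspaces converge to $\{u\cdot x\ge1\}$, so Fatou's lemma gives the left inequality.

Suppose $O(\cdot,F)=\|\cdot\|$. Then all projected medians vanish, and $\operatorname{MAD}(v\cdot Z)\ge h(v)$ for all $v$. There are $u_j$ with $\operatorname{MAD}(u_j\cdot Z)=1$ and $u_j\cdot b\to1$. Since $h(u_j)\le1$, we have $u_j\to u$. Hence $F\{|u\cdot x|>1\}\le1/2\le F\{|u\cdot x|\ge1\}$. ∎

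### Proof of Theorem 3.1

We construct a finite symmetric measure $\mu$ with
$$\mu\{|u\cdot x|\le1\}=h(u)^{-1/2}\qquad\text{for all }|u|\ge1. \tag{A.1}$$
This suffices. After normalization, it gives $F\{u\cdot x\ge th(u)\}=\frac12-ct^{1/2}$ for all $u\neq0$ and all $t$ in an interval $[0,t_*]$. Rescaling proves (1). For (2), choose $0<t<t_*$ with $\frac12-ct^{1/2}>\alpha$. Mix $F$ with an atom at the origin to lower this value to $\alpha$, and rescale by $1/t$. When $\alpha=1/4$, the resulting law has $\operatorname{MAD}(u\cdot Z)=h(u)$, which proves (3).

Identity (A.1) passes to marginals, and norms extend from subspaces. We may therefore take $q=3$.

**Step 1: notation.** For an even function $b\ge0$ on $S^2$, put
$$\mathcal Cb(u)=\int_{S^2}|u\cdot\theta|^{-1/2}b(\theta)\,d\theta.$$
Extend $b$ homogeneously with degree $-5/2$. The measure $\mu_b=\frac12b(x)\,dx$ gives mass $\mathcal Cb(u)$ to the slab $\{|u\cdot x|\le1\}$.

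Say that $b$ has *cost at most $m$* if some positive symmetric measure of mass at most $m$ has these same slab masses for $|u|\ge1$. Cost is subadditive and positively homogeneous. The constructions below depend measurably on their parameters, so they can also be integrated.

Let $d\in[0,\pi/2]$ denote the angle between two lines, and let $*$ denote spherical convolution with a kernel depending on $d$. For $0<\delta\le1$, let $\chi_\delta$ be a smooth probability kernel supported in $\{d\le\delta\}$, with $|\nabla^j\chi_\delta|\le C_j\delta^{-2-j}$.

For $\theta\in S^2$, let $A=(I+\delta^{-2}\theta\theta^T)^{1/2}$ and $b_A(x)=b(A^{-1}x)/\det A$. Then $\mathcal Cb_A(u)=\mathcal Cb(Au)$. Since $|Au|\ge|u|$, pushing measures forward by $A$ shows that $b_A$ costs no more than $b$.

Define $\kappa_\delta(\cdot,\theta)=\delta^{-1/2}b_A$ with $b\equiv1$ on $S^2$. Direct calculation gives
$$\kappa_\delta\asymp\frac{\delta^{1/2}}{(\delta+d)^{5/2}},\qquad |\nabla^j\kappa_\delta|\le\frac{C_j\kappa_\delta}{(\delta+d)^j},\qquad \kappa_\delta*\kappa_{\delta'}\le C\kappa_{\delta'}\quad(\delta\le\delta'). \tag{A.2}$$
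For the last bound, note that the kernels have bounded mass and that one of the two distances in the convolution is at least $d/2$. For unit $u$ we also have
$$\mathcal C[\delta^{1/2}\kappa_\delta(\cdot,\theta)](u)=8\pi\{1+(u\cdot\theta)^2/\delta^2\}^{-1/4}. \tag{A.3}$$
Finally, let $N_\delta w(\theta)$ be the maximum of $\delta^j|\nabla^jw|$ over $j\le5$ and over the cap $B(\theta,\delta)$.

**Lemma A.1.** *(a) If $r\ge0$, then $r*\kappa_\delta$ costs at most $C\delta^{-1/2}\|r\|_1$.*

*(b) If $w\ge0$ is smooth and even and $0<\eta\le1$, then $w+\eta(N_\delta w)*\kappa_\delta$ costs at most $C\eta^{-1}\delta^{-1/2}\|N_\delta w\|_1$.*

*(c) Every smooth, even, strictly positive function has finite cost.*

*Proof.* Let $\varrho(t)=2\pi t^{-1/2}$ on $(0,1]$ and $\varrho(t)=2\pi t^{-2}$ for $t>1$. The spherical density $-\varrho'(|x|)/(2\pi|x|)$ has marginals $\varrho(|t|)$. It therefore represents $b\equiv1$ with finite mass, which proves (a). Note that this density is at least $c(1+|x|)^{-4}$.

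We claim that $b+\eta$ costs at most $C/\eta$ if $b\ge0$ and $\|b\|_{C^5}\le1$. Truncate $\mu_b$ at radius $R\ge4$. The retained mass is at most $CR^{1/2}$. For unit $u$ and $|t|\le2$, the discarded part has marginal density
$$\Phi_0(u,t)=\tfrac12\int_R^\infty r^{-3/2}\,\bar b(u,t/r)\,dr,$$
where $\bar b(u,y)$ is the angular integral of $b$ around the circle $\{\theta\cdot u=y\}$. Thus $\|\Phi_0\|_{C^5}\le CR^{-1/2}$.

Modify $\Phi_0$ outside $|t|\le1$ to obtain an even function $\Phi$ with the same bound, supported in $|t|\le2$, and with $\int\Phi(u,t)\,dt=0$ for all $u$. Set
$$f(x)=-\frac1{8\pi^2}\int_{S^2}\partial_t^2\Phi(u,u\cdot x)\,du.$$
For $x=r\theta$ with $r\ge4$, the integral equals $r^{-1}\int\Psi(t/r,t)\,dt$. Here $\Psi(y,t)$ is the angular integral of $\partial_t^2\Phi(\cdot,t)$ around $\{u\cdot\theta=y\}$. We have $\int t^j\Psi(y,t)\,dt=0$ for $j=0,1,2$ and all $y$. Taylor expansion in $y$ therefore gives
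$$|f(x)|\le CR^{-1/2}(1+|x|)^{-4}.$$
By Fourier inversion, $f$ has marginals $\Phi$. Add $f$ and $\eta$ times the spherical density above to the truncated measure. The sum is positive when $R^{1/2}=C/\eta$. This proves the claim, and (c) follows.

For (b), write $w=\int w\,\chi_\delta(\cdot,\theta)\,d\theta$. Each integrand equals $b_A$, where
$$b(x)=\det A\,|Ax|^{-5/2}\,[w\chi_\delta(\cdot,\theta)](Ax/|Ax|),\qquad x\in S^2.$$
On the support of $b$ we have $|Ax|\asymp1/\delta$, and the derivatives of $Ax/|Ax|$ are $O(\delta)$. So $\|b\|_{C^5}\le C\delta^{-1/2}N_\delta w(\theta)$. Apply the claim to $b+\eta\delta^{-1/2}N_\delta w(\theta)$, push forward by $A$, and integrate over $\theta$. ∎

**Step 2: a positive representation.** Let $g$ be the restriction of $h^{-1/2}$ to $S^2$, and let $\mathcal R$ denote averaging over great circles. Convexity gives $\Delta h+2h\ge0$ on $S^2$. As $h$ is also Lipschitz, $\Delta g\le C_0$ in the sense of distributions. Hence
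$$a=(32\pi^2)^{-1}\mathcal R(C_0-\Delta g)$$
is a finite positive measure. Put $a_\delta=a*\kappa_\delta$.

The average of $\log|u\cdot\theta|$ over $\theta\perp v$ is $\log(\frac12\sin d(u,v))$. Its Laplacian in $v$ is $2\pi$ times the sum of the point masses at $\pm u$, minus $1$. Therefore
$$g(u)=\text{const}-8\pi\int\log|u\cdot\theta|\,a(d\theta).$$
Moreover, $\log|y|+\int_0^1(1+y^2/\delta^2)^{-1/4}\,d\delta/\delta$ is smooth and even in $y$.

We use two published facts (Gardner et al., 1999; Koldobsky, 2005, Chapter 3). First, $\mathcal C$ is a bijection of the smooth even functions on $S^2$, and so is injective on even measures. Second, a smooth norm satisfies $h^{-1/2}=\mathcal C\gamma$ with
$$\gamma(\theta)=c\int_0^\infty t^{-5/2}\{A_\theta(0)-A_\theta(t)\}\,dt,$$
where $c>0$ is absolute and $A_\theta(t)$ is the area of $\{h\le1,\ u\cdot\theta=t\}$.

The first fact and (A.3) show that our norm satisfies
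$$g=\mathcal C\gamma,\qquad \gamma=s+\int_0^1\delta^{1/2}a_\delta\,\frac{d\delta}\delta, \tag{A.4}$$
with $s$ smooth. In the second fact, the integrand is nonnegative by Brunn's theorem, and $A_\theta(t)=0$ for large $t$. Approximation by smooth norms thus gives $\gamma\ge c$ almost everywhere.

This bound holds everywhere. Indeed, the kernel $\int_0^1\delta^{1/2}\kappa_\delta\,d\delta/\delta$ is comparable to $d^{-3/2}$, so its averages over caps are bounded by a multiple of its value at the centre. By dominated convergence, $\gamma$ is the limit of its cap averages wherever it is finite.

The smooth functions $s+\int_{\delta_0}^1\delta^{1/2}a_\delta\,d\delta/\delta$ increase to $\gamma$ as $\delta_0\downarrow0$. By compactness they are strictly positive for small $\delta_0$, and so have finite cost. It remains to prove that
$$\int_0^{\delta_0}\delta^{1/2}a_\delta\,\frac{d\delta}\delta\quad\text{has finite cost.} \tag{A.5}$$
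Lemma A.1(a) alone gives a logarithmically divergent bound.

**Step 3: regularity from convexity.**

**Lemma A.2.** *With $\sigma=1/80$, we have $\delta^j\|\nabla^ja_\delta\|_1\le C_j\delta^\sigma$ for every $j\ge1$.*

*Proof.* By (A.2), $\kappa_\delta=\sum_{i\ge0}2^{-i/2}\psi_i$, where $\psi_i$ obeys the support and derivative bounds of a kernel at scale $2^i\delta$. It suffices to prove the estimate for one such kernel $\psi$, at a small scale that we again call $\delta$.

Write $D_\omega f(u)=\nabla f(u)\cdot(\omega\times u)$. These rotation derivatives commute with $\mathcal R$, $\Delta$ and convolution. For unit vectors $\omega_i$, put
$$f=\delta^jD_{\omega_1}\cdots D_{\omega_{j-1}}\Delta(g*\psi).$$
We must show that $\|\nabla\mathcal Rf\|_1\le C\delta^\sigma$. Since $\Delta g$ is a finite measure and $g$ is Lipschitz,
$$\|f\|_1\le C\delta,\quad\|\nabla f\|_1\le C,\quad\|f\|_\infty\le C,\quad\|\nabla f\|_\infty\le C/\delta. \tag{A.6}$$
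Moving $D_\omega$ onto $g$ produces only bounded commutator terms. So for unit $\omega$,
$$|D_\omega f(u)|\le C+C\delta^{-1}\operatorname{osc}_{B(u,\delta)}D_\omega g, \tag{A.7}$$
where osc is the essential oscillation.

Let $M=\delta^{-1/20}$ and $\ell=M\delta$. Take a partition of unity $\phi_v$ supported in caps $B(v,\ell)$, with $(\ell/2)$-separated centres and $|\nabla\phi_v|\le C/\ell$. Call $v$ *good* if some unit $\omega\perp v$ has $\operatorname{osc}_{B(v,3\ell)}D_\omega g\le M^{-2}$, and *bad* otherwise.

*Bad centres.* On $B(v,3\ell)$,
$$D_\omega g(u)=-\tfrac12h(v)^{-3/2}\,\nabla h(u)\cdot(\omega\times v)+O(\ell).$$
Here $\nabla h(u)\in K$ is the gradient in $\mathbb R^3$, and $\nabla h(u)\cdot v\ge h(v)-C\ell$. If $v$ is bad, the projection on $v^\perp$ of the convex hull of these gradients has width at least $cM^{-2}$ in every direction. It therefore contains a disc of radius $cM^{-2}$.

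Over this disc, the upper boundary of $K$ is a concave function within $C\ell$ of its maximum. Its slope on the half-size disc is at most $C\ell M^2$. Thus a part of $\partial K$ of area $cM^{-4}$ has normals within $C\ell M^2$ of $v$. Any normal is this close to at most $CM^4$ centres, so there are at most $CM^8$ bad centres. Each has $\|\nabla(\phi_vf)\|_1\le C\ell^2/\delta$. Their total contribution is at most $CM^{10}\delta$.

*Good centres.* Let $\bar f_v$ be the average of $f$ over rotations about $\omega$ through angles in $[-\ell,\ell]$. Put
$$f_v=\phi_v\bar f_v,\qquad f'=\sum_{v\text{ good}}\phi_v(f-\bar f_v).$$
The function $f'$ obeys (A.6), and (A.7) gives $\|f'\|_\infty\le C/M$. The eigenvalue of $\mathcal R$ in degree $k\ge1$ is $O(k^{-1/2})$. Hence
$$\|\nabla\mathcal Rf'\|_2^2\le C\|f'\|_2\|\nabla f'\|_2\le C(\delta/M)^{1/2}\delta^{-1/2}=CM^{-1/2}.$$

Let $m_v=\int_{B(v,2\ell)}(|f|/\delta+|\nabla f|)$, so that $\sum m_v\le C$ and $\|\nabla f_v\|_1\le Cm_v$. The function $D_\omega\bar f_v$ is a difference of two rotates of $f$, divided by $2\ell$. Also $|v\times u|\le\ell\le1/M$ on the support of $f_v$. Thus
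$$\|D_\omega f_v\|_1+\|D_vf_v\|_1\le Cm_v/M.$$
The field $D_\theta$ vanishes at $\theta$. Wherever $|\det(\theta,\omega,v)|\ge M^{-1/2}$, it follows that
$$|\nabla\mathcal Rf_v(\theta)|\le CM^{1/2}\,\mathcal R(|D_\omega f_v|+|D_vf_v|)(\theta).$$
This region contributes at most $CM^{-1/2}m_v$ to $\|\nabla\mathcal Rf_v\|_1$. The remaining band occupies a fraction $O(M^{-1/2})$ of each great circle $u^\perp$ with $u\in B(v,\ell)$. By Fubini's theorem it also contributes at most $CM^{-1/2}m_v$.

Altogether, $\|\nabla\mathcal Rf\|_1\le C(M^{10}\delta+M^{-1/4})\le C\delta^{1/80}$. ∎

**Step 4: proof of (A.5).** The idea is to move most of each layer to a coarser scale, where it is cheaper. Put $\epsilon=\sigma/16$ and $\delta'=\delta^{1-4\epsilon}$. For $\delta'\le\delta_0$, define
$$b_\delta=a_\delta-\delta^\epsilon a_\delta*\kappa_\delta,\qquad m_\delta(\theta)=\min_{B(\theta,\delta')}b_\delta,\qquad v_\delta=m_\delta*\chi_{\delta'},\qquad w_\delta=b_\delta-v_\delta.$$
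For small $\delta_0$, (A.2) gives $0\le v_\delta\le b_\delta\le a_\delta$. The definition of $m_\delta$ gives $|\nabla^jv_\delta|\le C_j\delta'^{-j}b_\delta$, and also $m_\delta\le a_\delta*\chi_{\delta'}\le Ca_{\delta'}$. Consequently
$$N_\delta w_\delta\le Ca_\delta,\qquad N_{\delta'}v_\delta\le Ca_{\delta'}. \tag{A.8}$$

The local Sobolev inequality gives $\int\sup_{B(\theta,\delta)}|f|\,d\theta\le C\sum_{j\le3}\delta^j\|\nabla^jf\|_1$. Lemma A.2 applies also to $b_\delta$. Therefore
$$\|w_\delta\|_1=\int(b_\delta-m_\delta)\le\delta'\int\sup_{B(\theta,\delta')}|\nabla b_\delta|\,d\theta\le C(\delta'/\delta)^3\delta^\sigma=C\delta^{4\epsilon}.$$
For $j\ge1$ we have $\delta^j\|\nabla^jw_\delta\|_1\le C_j(\delta^\sigma+\delta/\delta')$. Hence $\|N_\delta w_\delta\|_1\le C\delta^{4\epsilon}$.

By Lemma A.1(b), each of the functions
$$\delta^{1/2}\{w_\delta+\delta^{2\epsilon}(N_\delta w_\delta)*\kappa_\delta\},\qquad \delta^{1/2}\{v_\delta+(N_{\delta'}v_\delta)*\kappa_{\delta'}\}$$
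costs at most $C\delta^{2\epsilon}$. Integrate both against $d\delta/\delta$ over $\{\delta'\le\delta_0\}$, and subtract the result from the function in (A.5). After changing variables from $\delta$ to $\delta'$ in the last convolution, the remainder has the form $\int_0^{\delta_0}r_\delta*\kappa_\delta\,d\delta/\delta$ plus the untouched layers, where $\delta'>\delta_0$.

On those layers, also split $a_\delta=b_\delta+\delta^\epsilon a_\delta*\kappa_\delta$, with $b_\delta$ given by the same formula. The integral of the first part is smooth and strictly positive, since we may take $a\neq0$, so it has finite cost. Include the second part in $r_\delta$.

By (A.8), the weights subtracted at scale $\delta$ total at most $C\delta^{1/2+2\epsilon}a_\delta$. The weight available is $\delta^{1/2+\epsilon}a_\delta$. For small $\delta_0$ we thus have $0\le r_\delta\le\delta^{1/2+\epsilon}a_\delta$. By Lemma A.1(a), the remaining cost is at most $C\int_0^{\delta_0}\delta^\epsilon\,d\delta/\delta<\infty$. This proves (A.5), and hence (A.1). ∎

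### Proof of Theorem 3.2

**Step 1: reduction.** Nondifferentiable norms form a meagre set (Klee, 1959). Suppose a differentiable norm satisfies (2.1) with $\alpha>0$. Then $F(K^c)>0$, since otherwise infinitely many disjoint faces of $K$ would each have mass at least $\alpha$.

Let $\mathcal A_k$ be the set of dual norms for which some $F$ and $\alpha$ satisfy (2.1) and
$$F\{1+1/k\le\|x\|\le k\}\ge1/k.$$
By Lemma 2.1, it suffices to show that each $\mathcal A_k$ is nowhere dense.

Fix $k\ge2$ and a norm $h_0$ whose unit sphere $S_0$ is smooth and positively curved. Such norms are dense. Let $\|\cdot\|_0$ be its dual, and put
$$\mathcal Z=\{1+1/(2k)\le\|x\|_0\le2k\}.$$
We find norms arbitrarily near $h_0$ that have neighbourhoods disjoint from $\mathcal A_k$.

**Step 2: a random norm and a signed measure.** Let $\tau$ be small and put $\ell=\tau^6$. Choose a maximal $\ell$-separated set $\{v_i\}\subset S_0$. Let $\Pi_i$ be the orthogonal projection on the tangent space at $v_i$. Near $v_i$, use the coordinate $z=\Pi_i(v-v_i)/\ell$, so that $v=v_i+\ell z+O(\ell^2)$.

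Independently for each $i$, draw a uniform unit tangent vector $\xi_i$ and a uniform phase $U_i\in[0,1]$. Let $\zeta$ be an even mollification of the indicator of $[-4,4]$, equal to $1$ on $[-3,3]$ and supported in $[-5,5]$. Then $\sum_{j\in\mathbb Z}\zeta(s+j)=8$. Define, on $S_0$,
$$r_i(v)=\zeta(|z|/3)\,|\sin\pi(\xi_i\cdot z+U_i)|,\qquad h(v)=1+\epsilon\ell^2\sum_i\{r_i(v)+r_i(-v)\},$$
with $r_i=0$ outside its chart. Extend $h$ homogeneously.

Since $|\sin|=\max(\sin,-\sin)$ and the supports have bounded overlap, $h$ is a maximum of smooth homogeneous functions within $C\epsilon$ of $h_0$ in $C^2$. Fix $\epsilon$ small. Then $h$ is a norm, and its unit ball $L$ is an intersection of bodies with curvatures uniformly bounded below. Also $h\to h_0$ as $\tau\to0$.

Let $\varphi$ be smooth, even and supported in $[-1,1]$, with $\varphi'<0$ on $(0,1)$. Let $\beta$ have period one, with $\beta(s)=-\tau^{-1}\varphi''(s/\tau)$ for $|s|\le1/2$. In the $i$-th chart, define
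$$d\nu_i=W_i(z)\,\beta(\xi_i\cdot z+U_i)\,dz,\qquad W_i(z)=\zeta(\xi_i\cdot z)\,\zeta(|z-(\xi_i\cdot z)\xi_i|).$$
Each $\nu_i$ has total mass zero and total variation at most $C$. Put
$$\nu=\sum_i\nu_i,\qquad\Lambda_i(x)=\nu_i\{v:v\cdot x>h(v)\},\qquad\Lambda=\sum_i\Lambda_i,\qquad S=\tau\ell^{3-q}.$$

**Step 3: the mean.** On the support of $W_i$,
$$h=1+\epsilon\ell^2\{|\sin\pi(\xi_i\cdot z+U_i)|+R_i(z)\},$$
where $R_i$ does not involve $U_i$ and is uniformly bounded and Lipschitz. Averaging over $U_i$ first gives
$$\mathbb E\Lambda_i(x)=\mathbb E\int W_i(z)\,\Gamma(T_i(z))\,dz,\qquad T_i(z)=\frac{v\cdot x-1}{\epsilon\ell^2}-R_i(z),$$
where $\Gamma(t)=\int_{-1/2}^{1/2}\beta(s)\,1\{|\sin\pi s|<t\}\,ds$. Since $\int_{-s}^s\beta=-2\varphi'(s/\tau)$, we have $\Gamma\ge0$ everywhere and $\Gamma\ge c$ on $[\tau,2\tau]$.

For $x\in\mathcal Z$, the hyperplane $\{v\cdot x=1\}$ cuts $S_0$ uniformly transversally. At least $c\ell^{2-q}$ centres lie within $\ell$ of the intersection. In each of these charts, consider a line parallel to $\Pi_ix$ at distance at most $1$ from the origin. Along it, $T_i$ crosses $[\tau,2\tau]$ inside $\{|z|\le3\}$, where $W_i=1$. As $T_i$ has Lipschitz constant at most $C/\ell$, we get $\mathbb E\Lambda_i(x)\ge c\tau\ell$. Thus
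$$\mathbb E\Lambda\ge0\ \text{ everywhere},\qquad\mathbb E\Lambda\ge c_0S\ \text{ on }\mathcal Z. \tag{A.9}$$

**Step 4: the variance.** We show that, uniformly in $x$,
$$\sum_i\mathbb E\Lambda_i(x)^2\le C\tau^3\ell^{2-q}. \tag{A.10}$$
We may assume $|x|\ge c$, since otherwise every term vanishes. In the $i$-th chart,
$$v\cdot x-h(v)=(v_i\cdot x-1)+\ell\,\Pi_ix\cdot z+O(\ell^2|x|).$$
As $\nu_i$ has mass zero, $\Lambda_i(x)=0$ unless $v_i$ lies in a slab of width $C\ell$. This slab meets $S_0$ in area $O(\ell)$, because the only critical points of a height function on $S_0$ are nondegenerate extrema and $q\ge3$. So at most $C\ell^{2-q}$ terms remain.

Among them, at most $C(\tau^3/\ell)^{q-1}$ have $|\Pi_ix|\le\tau^3|x|$. This number is $O(\tau^3\ell^{2-q})$, since $\ell=\tau^6$ and $q\ge4$.

For each other index, $\{v\cdot x>h(v)\}$ agrees with a nonrandom halfspace $\{e\cdot z>y\}$, $|e|=1$, outside a slab of width $C\tau^3$. Let $J$ be the $\nu_i$-mass of that halfspace. Then $|\Lambda_i(x)-J|\le C\tau^2$. Writing $\rho=\sin\angle(e,\xi_i)$, we have
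$$J=\int\beta(s+U_i)\,\zeta(s)\,\Theta\!\left(\frac{y-(e\cdot\xi_i)s}{\rho}\right)ds,$$
where $\Theta$ is a fixed smooth function with $\Theta'$ supported in $[-5,5]$.

Two integrations by parts give $|J|\le C\min(1,\tau^2/\rho^2)$. Moreover, outside an event of probability $C(\rho+\tau)$ over $U_i$, the support of $\beta(\cdot+U_i)$ misses the interval on which the last factor varies. In that case $|J|\le C\tau^2$. Since $\mathbb P(\rho\le t)\le Ct^{q-2}\le Ct^2$,
$$\mathbb EJ^2\le C\tau^4+C\,\mathbb E\big[(\rho+\tau)\min(1,\tau^4/\rho^4)\big]\le C\tau^3.$$
This proves (A.10).

**Step 5: uniformity.** Each $\Lambda_i(x)$ depends only on the draws with centres within $C\ell$ of $\pm v_i$. The terms therefore split into a bounded number of independent families. We have $S^2/(\tau^3\ell^{2-q})=\ell^{4-q}/\tau\ge1/\tau$ and $S\ge1/\tau$. For $0<\eta<1$, Bernstein's inequality gives
$$\mathbb P\{|\Lambda(x)-\mathbb E\Lambda(x)|>\eta S\}\le Ce^{-c\eta^2/\tau}. \tag{A.11}$$

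A slab of width $w\le1$ meets $\partial L$ in area at most $C\sqrt w$. Indeed, the points whose normals are within $\sqrt w$ of the slab's two normals form two sets of diameter $O(\sqrt w)$, and the coarea formula bounds the rest. The radial image of $|\nu|$ on $\partial L$ has density at most $C\ell^{-q}$. Hence
$$|\nu|\{v:v/h(v)\text{ lies in a given slab of width }w\}\le C\ell^{-q}\sqrt w. \tag{A.12}$$

Apply (A.11) on a net of mesh $\ell^{4q}$ in the bounded parameters $(x/|x|,1/|x|)$. The size of this net is polynomial in $1/\tau$. By (A.9) and (A.12), for small $\tau$ there is a realization with
$$\Lambda(x)\ge c_0S\,1_{\mathcal Z}(x)-2\eta S\qquad\text{for all }x.$$
Fix such a realization, with $\eta=c_0/(4k)$.

For a norm $h'$ near $h$, put
$$\Lambda'(x)=\nu^+\{v\cdot x>h'(v)\}-\nu^-\{v\cdot x\ge h'(v)\}.$$
By (A.12), $\sup|\Lambda'-\Lambda|\le\eta S$ when $h'$ is close enough to $h$.

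Suppose $h'\in\mathcal A_k$, with distribution $F$. Then $F(\mathcal Z)\ge1/k$, so $\int\Lambda'\,dF\ge(c_0/k-3\eta)S>0$. But (2.1) and Fubini's theorem give $\int\Lambda'\,dF\le\alpha\,\nu(S_0)=0$. This contradiction completes the proof. ∎

### Proof of Theorem 4.1

Let $h_t$ be the support function of $K_t$. It is analytic in $(t,u)$ for $u\ne0$, and $\partial_th_t>0$. Define $V$ by $h_{-V(u)}(u)=1$. Then $V$ is analytic with nonzero gradient near $Q=\{-t_1\le V\le-t_0\}$. Its level surfaces bound the positively curved polar bodies $L_a=K_{-a}^\circ$.

We seek a finite measure for which the mass of $\{u\cdot x\ge1\}$ depends only on $V(u)$ for $u\in Q$. We first prove an exact local identity.

**Lemma A.3.** *Let $V$ be analytic near $u_0\in\mathbb R^{2k+1}$, with nonzero gradient and with sublevel sets that are locally convex and positively curved. Let $\theta_0$ be the outer unit normal at $u_0$, and let $s_a(\theta)$ be the local support function of $\{V\le a\}$. There is an analytic function $\Gamma_a(\theta,s)$, determined by $V$, with $\Gamma_a=0$ and $\partial_s\Gamma_a>0$ at $s=s_a(\theta)$, such that*
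$$\int\Gamma_a(\theta,u\cdot\theta)\,1\{u\cdot\theta>s_a(\theta)\}\,d\theta=(2\pi)^{2k}(V(u)-a)_+^{k+1} \tag{A.13}$$
*for $(u,a)$ near $(u_0,V(u_0))$. The integral is over unit vectors near $\theta_0$.*

*Proof.* Integrate $(a-V)_+^{k+1}$ over the hyperplane $\{u\cdot\theta=s\}$, near $u_0$. By the analytic Morse lemma with parameters, the result is $j_a(\theta,s)\,1\{s<s_a(\theta)\}$. Here $j_a$ is $(s_a(\theta)-s)^{2k+1}$ times a positive analytic function. Put $\Gamma_a=-\partial_s^{2k}j_a$, and let $I(u)$ be the left side of (A.13).

The Morse lemma in $\theta$ writes $u\cdot\theta-s_a(\theta)=\rho-|\omega|^2$, where $\rho$ is the signed distance from $u$ to $\{V=a\}$. So $I$ is $\rho_+^{k+1}$ times an analytic function of $(u,a)$.

Let $G=\psi\,(a-V)_+^{k+1}$, where $\psi$ is a smooth cutoff with small support and $\psi=1$ near $u_0$. Write $RG$ for its hyperplane integrals. Radon inversion (Helgason, 1999) gives
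$$G(u)=\frac{(-1)^k}{2(2\pi)^{2k}}\int\partial_s^{2k}RG(\theta,u\cdot\theta)\,d\theta.$$
The function $RG$ is smooth except at tangent hyperplanes. For $u$ near $u_0$, these occur only with $\theta$ near $\pm\theta_0$, and the two signs contribute equally. Near $\theta_0$ we have $RG=j_a-j_a1\{s>s_a\}$. Hence $G-(-1)^k(2\pi)^{-2k}I$ is smooth near $u_0$. So is $G-(-1)^k(V-a)_+^{k+1}$.

The difference of the two sides of (A.13) is therefore smooth. It vanishes on $\{V<a\}$ and agrees with an analytic function on $\{V\ge a\}$. That function is flat along $\{V=a\}$, so it is zero. ∎

**Step 1: separation.** Choose a closed annulus $\Omega=\{r\le|u|\le R\}$, $r>0$, with $Q$ in its interior. For continuous $\gamma$, put
$$T\gamma(u)=\int_{S^{q-1}}\int_0^R1\{u\cdot\theta\ge s\}\,\gamma(\theta,s)\,ds\,d\theta.$$
Every $G\in C^{q+2}(\Omega)$ equals $T\gamma$ for some $\gamma$ with $\|\gamma\|_\infty\le C\|G\|_{C^{q+2}}$. To see this, extend $G$ with compact support and $G(0)=0$. Fourier inversion in polar coordinates then gives
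$$\gamma(\theta,s)=2(2\pi)^{-q}\operatorname{Re}\int_0^\infty iy^qe^{iys}\,\hat G(y\theta)\,dy.$$
Consequently, the functions in $C^{q+2}(\Omega)$ of the form $T\gamma$ with $\min\gamma>0$ form an open convex cone $\mathcal P$. It contains $|u|$.

Let $\mathcal W$ be the subspace of functions that agree near $Q$ with a smooth function of $V$. Suppose $\mathcal P\cap\mathcal W=\emptyset$. The Hahn–Banach theorem gives a nonzero distribution $\Lambda$ that vanishes on $\mathcal W$ and is nonnegative on $\mathcal P$. It is supported in $Q$.

If $\Gamma$ is smooth, nondecreasing and zero on $(-\infty,0]$, then $u\mapsto\Gamma(u\cdot\theta)$ lies in the closure of $\mathcal P$. Therefore
$$\Lambda[\Gamma(u\cdot\theta)]=\int\Gamma'\,dm_\theta \tag{A.14}$$
for such $\Gamma$ vanishing near zero, where $m_\theta$ is a positive measure on $(0,\infty)$.

**Step 2: shrinking the support.** Let $b$ be the maximum of $V$ on the support of $\Lambda$. If $q$ is odd, apply Lemma A.3 along $\partial L_b$. If $q$ is even, apply it to $V(u)+u_{q+1}^2$ along $\partial L_b\times\{0\}$, and then set $u_{q+1}=0$.

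The local kernels agree on overlaps. By compactness, (A.13) holds in a neighbourhood of $L_b$ for all $a$ in some interval $[a_0,b]$ with $a_0<b$. Both sides are zero inside $L_a$. The variable $\theta$ ranges over $S^{q-1}$ if $q$ is odd, and over a neighbourhood of it in $S^q$ if $q$ is even.

Average (A.13) against a smooth weight that is supported in $[a_0,b]$ and positive in its interior. Near $L_b$ we obtain
$$\int\Gamma(\theta,u\cdot\theta)\,d\theta=\phi(V(u)),$$
with $\Gamma$ and $\phi$ smooth. Here $\Gamma=0$ for $s\le s_{a_0}(\theta)$, and $\partial_s\Gamma>0$ from there to slightly beyond $s_b(\theta)$.

Apply $\Lambda$. The right side gives zero. On the left, the integrand is continuous in $\theta$ and nonnegative by (A.14), so it vanishes identically. For $\theta\in S^{q-1}$, the measure $m_\theta$ is already zero beyond $s_b(\theta)$. It is now zero on $(s_{a_0}(\theta),\infty)$.

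Thus the Radon transform of $\Lambda$ vanishes on hyperplanes that miss $L_{a_0}$. The support theorem (Helgason, 1999, Chapter I) states that a compactly supported distribution with this property is supported in the convex set $L_{a_0}$. This contradicts the choice of $b$.

**Step 3: the distribution.** We now have $T\gamma\in\mathcal W$ for some $\gamma>0$. Push $\gamma\,ds\,d\theta$ forward by $(\theta,s)\mapsto\theta/s$, add a positive density on $\{|x|<1/R\}$, and normalize.

Under the resulting law, every outer supporting halfspace of $K_t$ has the same mass $\alpha(t)$. The density is positive, so $\alpha$ is continuous and strictly decreasing. Every closed halfspace meeting $K_t$ has mass at least $\alpha(t)$, and every point outside $K_t$ lies in a halfspace of smaller mass. ∎

### Proof of Corollary 4.2

Depth regions are convex, and quasi-convexity is preserved under pointwise limits. This proves necessity.

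For sufficiency, fix $R,\epsilon>0$. Replace $P$ by $\max\{P,|b|-R\}$, which does not change it on $\{|b|\le R\}$. The sets $H_j=\{P\le j\epsilon\}$ are convex bodies, each inside the interior of the next. Choose $J$ so that $H_J$ contains the ball of radius $R$.

Let $\|\cdot\|_{H_j}$ be the Minkowski functional of $H_j$, and put
$$f(b)=\sum_{j=1}^JM_j\,(\|b\|_{H_j}-1)_+.$$
Choosing $M_1,M_2,\dots$ successively large gives $\max_{H_j}f<\min_{\partial H_{j+1}}f$ for $j\le J$. These inequalities persist after convolving $f$ with a narrow Gaussian and adding a small multiple of $|b|^2$. The new function is analytic and strongly convex.

Theorem 4.1 now gives a law $F$ and levels $\alpha_1>\dots>\alpha_J$ with $H_j\subset D_{\alpha_j}(F)\subset H_{j+1}$. Take $g$ continuous and strictly decreasing on $[0,1]$, with $g(1)=0$ and $g(\alpha_j)=j\epsilon$. Then $|g(HD(b,F))-P(b)|\le2\epsilon$ for $|b|\le R$. ∎

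### Proof of Theorem 4.3

Let $\pm u_1,\dots,\pm u_m$ be the vertices of $\{h\le1\}$, and let $\Pi_i$ be the orthogonal projection on $u_i^\perp$. For small $s>0$, put
$$N(u)^s=\sum_{i=1}^mw_i|\Pi_iu|^s.$$
As $s\to0$, the matrix $(|\Pi_iu_j|^s)$ tends to the invertible matrix with zero diagonal and all other entries one. We can therefore choose weights $w_i\to1/(m-1)$ such that $N(u_j)=1$ for every $j$.

We claim that $N\ge h$ for small $s$. Let $h(u)=1$. In a fixed small neighbourhood of $u_j$, we have $|u-u_j|\le C|\Pi_ju|$, and the terms with $i\ne j$ are $Cs$-Lipschitz. So
$$N(u)^s\ge1+w_j|\Pi_ju|^s-Cs|\Pi_ju|\ge1.$$
Outside these neighbourhoods and their reflections, $N^s\to m/(m-1)>1$ uniformly. This proves the claim.

Since $N\ge h$, with equality at the vertices, $\sup_{u\neq0} u\cdot b/N(u)=\|b\|$. The function $\exp(-N^s)$ is the characteristic function of a sum of independent spherical $s$-stable vectors, one on each $u_i^\perp$. Under this law, $u\cdot Z$ is distributed as $N(u)W$, with $W$ standard symmetric $s$-stable. Both formulas follow from the definitions in Section 2.1. ∎
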